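# Greedy network reconstruction can take quadratic time even with exact search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peixoto's algorithm reconstructs a network of $N$ nodes by repeatedly updating the $\kappa N$ couplings that individually improve the posterior most. Its subquadratic running time rests on two hypotheses: that these couplings can be found quickly, and that the number of iterations does not grow with $N$. We show that the second can fail even when the search is exact and free. For every fixed $\kappa>0$ and every sufficiently small fixed $L_1$ penalty per sample $\lambda>0$, we construct Gaussian graphical models with bounded degrees, couplings and variances on which the algorithm needs $\Omega(N)$ iterations, and hence $\Omega(N^2)$ updates, to reach a fixed accuracy per node. The algorithm starts from the empty network and refits the node parameters once per iteration. The bound holds with high probability for any number $M\ge C\lambda^{-2}\log N$ of samples, and for every order of the updates. We then show that a different rule avoids the obstacle. If each batch is a matching and the couplings are shrunk between iterations, then $O(1/\epsilon)$ iterations bring the Gaussian or Ising objective within $\epsilon N$ of that of any network with bounded total coupling per node, for arbitrary nondegenerate data with bounded second moments. Assuming an exact log-linear nearest-neighbor search, this takes time $O(\epsilon^{-1}N\log^4N)$.

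## I. Introduction

The interactions in a large system often have to be inferred from samples of its behavior. A standard method maximizes an $L_1$-penalized pseudolikelihood by coordinate descent. One sweep over the couplings of $N$ nodes then takes $\binom N2$ updates, even if the network has only $O(N)$ edges.

Peixoto [1] replaced the sweep by a greedy batch: each iteration updates only the $\kappa N$ most promising couplings, which are located with the NNDescent heuristic [2]. Assuming that NNDescent has its conjectured running time [3], he bounded the cost of an iteration by $O(N^{3/2}\log N)$. To pass from one iteration to the whole reconstruction, Lemma 1 of Ref. [1] also assumes that the number of iterations is independent of $N$. This looks like the milder hypothesis, since a constant number of batches has room for every edge.

The theory of greedy coordinate descent does not settle the matter. Dhillon, Ravikumar and Tewari [4] and Karimireddy *et al.* [5] combined single greedy updates with nearest-neighbor search. Their bounds for convex objectives have the form $O(D^2/t)$, with $D$ an $\ell_1$ radius. For a network with extensive total weight, such bounds guarantee a fixed accuracy per node only after at least order $N$ steps. Nutini, Laradji and Schmidt [6] analyzed greedy blocks in terms of block smoothness constants, which can grow with $N$. On the negative side, Sun and Ye [7] showed that cyclic coordinate descent is slow on equicorrelated quadratics, and Bento and Montanari [8] linked the failure of simple structure-learning methods to long-range correlations. It is also folklore that nearly duplicate variables can waste a greedy batch. We know of no earlier lower bound on the iterations of the greedy batch rule for samples from a bounded-degree network.

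Here we show that, with exact search, the rule can need $\Omega(N)$ iterations and $\Omega(N^2)$ updates (Theorem 4). This holds for every fixed $\kappa$ and every sufficiently small fixed penalty, on Gaussian models chosen to suit these two parameters. The models are correctly specified, $O(\log N)$ samples suffice, and there are no near duplicates: every variable has conditional variance at least $1/3$ given all the others. Thus no speedup of the exact search can make the algorithm subquadratic in the worst case.

In the construction, a constant number of nodes monopolize each batch, and the same batch prepares their successors. Chains of gadgets that activate one another are familiar from lower bounds for local search, such as Vattani's for $k$-means [9]. Our chain runs inside a convex objective and survives sampling noise.

We also prove that a modified rule reaches any fixed accuracy per node in a number of iterations independent of $N$, relative to any network with bounded total coupling per node (Theorem 5). Given an exact log-linear nearest-neighbor search, it runs in near-linear time (Corollary 7). The rule combines two known ideas: couplings on a matching can be updated independently, as used by Choi, Lee and Yu [10], and greedy methods benefit from shrinking the iterate [11, 12].

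Sec. II fixes the setting, Sec. III proves the lower bound, and Sec. IV analyzes the modified rule. Sec. V discusses the limits of both results. The Gaussian model behind the lower bound is built in Appendix A.

## II. Reconstruction scenario and greedy coordinate descent (GCD)

Let $x_i\in\mathbb R^M$ be the samples at node $i$. Inner products and norms are averages over the $M$ samples, and $S_{ik}=\langle x_i,x_k\rangle$. The couplings form a symmetric matrix $W$ with zero diagonal, and we write $b_i=\sum_kW_{ik}x_k$. Each node also has a parameter $w_i$. Up to a constant, the negative log-posterior of Ref. [1], divided by $M$, is

$$F(W,w)=\sum_i\ell_i+\lambda\sum_{i<k}|W_{ik}|.$$

For the Gaussian pseudolikelihood, $w_i>0$ is the diagonal entry of the precision matrix and

$$\ell_i=\frac{\|w_ix_i+b_i\|^2}{2w_i}-\frac12\log w_i .$$

For the Ising pseudolikelihood, $w_i$ is the local field and $\ell_i$ is the sample average of $\log[2\cosh(b_i+w_i)]-x_i(b_i+w_i)$. Both objectives are jointly convex. We write $F(W)=\min_wF(W,w)$.

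The *gain* $g_{ik}$ is the decrease of $F(W,w)$ obtained by optimizing $W_{ik}$ with all other variables fixed.

> **Algorithm 1 (GCD with exact search [1]).** Start from $W=0$ and repeat:
> 1. Set every $w_i$ to its optimal value.
> 2. Select the $m=\lfloor\kappa N\rceil$ pairs with the largest gains.
> 3. Optimize their couplings one after another.

Ties in step 2 and the order in step 3 are arbitrary. Ref. [1] does not prescribe when the $w_i$ are updated, and step 1 is our convention. We denote the couplings after $t$ iterations by $W^{(t)}$.

In the Gaussian case, put $u_i=1/w_i$. The smooth part of $F$ is quadratic in $W_{ik}$, with gradient and curvature

$$G_{ik}=2S_{ik}+u_i\langle b_i,x_k\rangle+u_k\langle b_k,x_i\rangle,\qquad c_{ik}=u_iS_{kk}+u_kS_{ii}.\tag{1}$$

Ranking by gain is the same as ranking by the *score* $\sigma_{ik}=2\sqrt{g_{ik}}$. Since the penalty is $\lambda$-Lipschitz in each coupling,

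$$\sqrt{2/c_{ik}}\,(|G_{ik}|-\lambda)_+\le\sigma_{ik}\le\sqrt{2/c_{ik}}\,(|G_{ik}|+\lambda).\tag{2}$$

If $W_{ik}=0$, the first inequality is an equality, and the update sets

$$W_{ik}=-\operatorname{sign}(G_{ik})\,(|G_{ik}|-\lambda)_+/c_{ik}.\tag{3}$$

The optimal $w_i$ solves $S_{ii}w_i^2-w_i=\|b_i\|^2$, so

$$1/S_{ii}\le w_i\le 1/S_{ii}+\|b_i\|^2.\tag{4}$$

## III. A quadratic lower bound

### A. The instance

Fix $\kappa>0$ and set

$$q=\lceil2\kappa\rceil+1,\qquad n=\Big\lfloor\frac{m}{q-1/2}\Big\rfloor,\qquad T=\lfloor\lambda^4n\rfloor,\qquad \zeta=\lambda^{2/5},\qquad\eta=c_0\lambda .$$

In this section and the appendix, constants in $O(\cdot)$ depend only on $\kappa$. The constant $c_0\le1$ is fixed in the proof of Lemma 2. We then take $\lambda$ small, and finally $N$ large. In particular,

$$\zeta^{11/4}\le\eta\le\lambda=\zeta^{5/2}.$$

There are four kinds of nodes, and each node $i$ has a *loading* $a_i$ on a common factor.

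| Kind | Nodes | Loading |
|---|---|---|
| Crowd | $n$ nodes | $\sqrt\zeta$ |
| Lures | groups $H_1,\dots,H_T$ of $q$ nodes each | $\sqrt\zeta\,(1+\alpha_h\zeta)$ |
| Fuse | $v_2,\dots,v_{T+1}$ | $\sqrt\zeta/4$ |
| Bystanders | all remaining nodes | $0$ |

Here $\alpha_h=1/16$ for $h\in H_1$, and $\alpha_h=-1/16$ for the other lures. We pair up the bystanders, leaving at most one over. Since $n\le N/2$ and $(q+1)T\le N/10$, there are at least $N/6$ such pairs.

Define a symmetric matrix $R$ by $R_{ii}=1$ and $R_{ik}=a_ia_k$ for $i\ne k$, with the following exceptions:

$$\begin{aligned}
R_{v_sv_{s+1}}&=\rho_s, & R_{v_sh}&=-\rho_s\quad(h\in H_s),\\
R_{v_sv_{s+2}}&=-\zeta/4, & R_{hh'}&=0\quad(h\ne h'\text{ in the same group}),
\end{aligned}$$

and $R_{ik}=\zeta/2$ for paired bystanders. We take $\rho_2=\zeta+\zeta^2/8$ and $\rho_s=\zeta$ for $s>2$. For $2\le s\le T$, let $E_s$ consist of the pair $(v_s,v_{s+1})$ and the pairs $(v_s,h)$ with $h\in H_s$.

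Until Lemma 3, we assume only that

$$|S_{ik}-R_{ik}|\le\eta\quad\text{for all }i,k.\tag{5}$$

At the start of iteration $t$, call the lures in $H_t$ *live*, those in earlier groups *spent*, and those in later groups *dormant*. We will see that pairs joining live lures to the crowd fill all but $O(1)$ places in the batch. Their gains are almost entirely redundant, because the crowd nodes all carry the same factor. The batch also contains $E_{t+1}$, whose update raises the scores of $H_{t+1}$ and of $E_{t+2}$. The same situation then recurs one step further along the fuse, and the bystanders are never reached.

### B. The trajectory

Call the state at the start of iteration $t$ *regular* if the following conditions hold.

- **(R1)** For $e\in E_2\cup\dots\cup E_t$ we have $|W_e+R_e|\le\zeta^{7/4}$. For each pair $e$ inside one of $H_1,\dots,H_{t-2}$ we have $|W_e-2\zeta|\le\zeta^{7/4}$.
- **(R2)** For a spent lure $h$ and a crowd node $j$ we have $W_{hj}=-\delta_{hj}$, with $0\le\delta_{hj}\le\zeta+\zeta^2/16+\lambda$. The sum $D_h=\sum_j\delta_{hj}$ satisfies $|\zeta D_h-2\zeta-\zeta^2/8|\le3\lambda$.
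- **(R3)** Define the *load* of a crowd node $j$ as $L_j=\sum_h\delta_{hj}$. Apart from the last group that contributes to $L_j$, all groups together contribute at most $\lambda/\zeta$.
- **(R4)** All other couplings are zero.

The empty network is regular for $t=1$. Groups with index below 1 are understood to be empty.

**Lemma 1.** *Assume (5), and let the state at the start of iteration $t<T$ be regular. After step 1:*

*(a) every pair in $E_{t+1}$ or inside $H_{t-1}$ has score at least $2\zeta+\zeta^2/4-O(\lambda)$;*

*(b) for a live lure $h$ and a crowd node $j$,*

$$G_{hj}=2\zeta+\zeta^2/8-\zeta L_j+O(\eta),\qquad\sigma_{hj}=G_{hj}-\lambda+O(\eta);$$

*(c) every other pair has score at most $2\zeta+O(\lambda)$.*

*Proof.* In absolute value, the off-diagonal entries of $S$ are at most $2\zeta$ and the couplings are at most $3\zeta$. By (R2) and (R3), $L_j\le3q\zeta$. Hence the absolute row sums of $W$ are $O(1)$ for spent lures and $O(\zeta)$ for all other nodes. This gives $\|b_i\|^2=O(\zeta)$ in the first case and $\|b_i\|^2=O(\zeta^2)$ in the second. By (4), $u_i=1+O(\zeta)$ for spent lures, $u_i=1+O(\zeta^2)$ otherwise, and $u_i\le1+\eta$ always.

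Put $V=WR$ and, for the pair under consideration, $y=(u_i+u_k)/2\le1+\eta$. Equations (1), (2) and (5) give

$$G_{ik}=2R_{ik}+u_iV_{ik}+u_kV_{ki}+O(\eta),\qquad\sigma_{ik}=|G_{ik}|/\sqrt y+O(\lambda).\tag{6}$$

In $V_{ik}=\sum_lW_{il}R_{lk}$, the term $l=k$ is $W_{ik}$. If $i$ is spent, the crowd terms with $l\ne k$ sum to $-2\sqrt\zeta\,a_k+O(\zeta^2)$. All remaining terms total $O(\zeta^2)$. Writing $\chi_i$ for the indicator that $i$ is spent, we obtain

$$G_{ik}=2R_{ik}+2W_{ik}-2\sqrt\zeta\,(\chi_ia_k+\chi_ka_i)+O(\zeta^2).\tag{7}$$

Inside $H_{t-1}$ this equals $-4\zeta+O(\zeta^2)$, which proves (a) for those pairs. Equation (7) also gives $|G_{ik}|\le\zeta+O(\zeta^{7/4})$, and hence (c), for:

- pairs containing a bystander;
- pairs containing a fuse node, other than those in $E_s$ with $s>t$;
- pairs inside a group other than $H_{t-1}$;
- pairs of a spent and an unspent lure;
- pairs of a spent lure $h$ and a crowd node $j$ with $\delta_{hj}\le\zeta/2$.

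Four cases remain, and they need the terms of order $\zeta^2$.

*Case 1: pairs in $E_s$ with $s>t$.* If $s>t+1$, both rows of $W$ vanish, so $|G|=2\zeta+O(\eta)$. If $t=1$ and $s=2$, they vanish as well, and $|G|=2\zeta+\zeta^2/4+O(\eta)$.

Now let $t\ge2$ and consider a pair $(v_{t+1},k)\in E_{t+1}$. The only nonzero entry in its two rows is $W_{v_{t+1}v_t}=-\zeta+O(\zeta^{7/4})$. Therefore

$$G_{v_{t+1}k}=2R_{v_{t+1}k}-\zeta R_{v_tk}+O(\eta).$$

This is $2\zeta+\zeta^2/4+O(\eta)$ for $k=v_{t+2}$, and $-2\zeta-\zeta^2/4+O(\eta)$ for $k\in H_{t+1}$. This completes (a).

In the other three cases, both endpoints are crowd nodes or lures, and they are not in the same group. Thus $R_{ik}=a_ia_k$. Put $\beta_h=1/8-2\alpha_h$, which is $0$ on $H_1$ and $1/4$ on the other groups. By (R1), for a live or spent lure $h$ the fuse contributes $\beta_h\zeta^{3/2}a_k+O(\eta)$ to $V_{hk}$.

*Case 2: neither endpoint is spent.* Let $\omega_i$ equal $1/8$ for live lures, $-1/8$ for dormant lures and $0$ for crowd nodes. Set $L_i=0$ for lures. A crowd node $i$ has $V_{ik}=-\zeta L_i+O(\zeta^3)$, so (6) gives

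$$G_{ik}=2\zeta+(\omega_i+\omega_k)\zeta^2-\zeta(L_i+L_k)+O(\eta).$$

At most one endpoint is live. Hence $\omega_i+\omega_k\le0$, and (c) holds, unless the pair joins a live lure to the crowd. For those pairs we obtain (b), using equality in (2) and $c_{ik}=2+O(\zeta^2)$.

For the last two cases, let $h$ be spent, and set $\delta_{hk}=0$ if $k$ is a lure. The crowd contributes $-\sqrt\zeta\,a_kD_h-(1-\zeta)\delta_{hk}$ to $V_{hk}$. The other members of the group of $h$ contribute nonnegative terms. Adding the contribution of the fuse and using (R2), we find

$$V_{hk}\ge-2R_{hk}-(1-\zeta)\delta_{hk}-O(\lambda).\tag{8}$$

*Case 3: spent lures $h,k$ in different groups.* The gradient is negative by (7). Applying (8) to both endpoints gives $|G_{hk}|\le2R_{hk}(2y-1)+O(\lambda)$. The function $(2y-1)/\sqrt y$ is increasing, so $\sigma_{hk}\le2R_{hk}+O(\lambda)$. Since $\alpha_h+\alpha_k\le0$, this proves (c).

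*Case 4: a spent lure $h$ and a crowd node $j$ with $\delta_{hj}>\zeta/2$.* The gradient is again negative by (7). By (R3), $h$ belongs to the last group contributing to $L_j$, and the other groups contribute at most $\lambda/\zeta$. Since $R$ vanishes between distinct members of a group, $V_{jh}=-\delta_{hj}-O(\lambda)$. Together with (8), this yields

$$|G_{hj}|\le\delta_{hj}\,(2y-\zeta u_h)+O(\lambda)=2y\,\delta_{hj}(1-\zeta/2)+O(\lambda).$$

By (R2), it follows that $\sigma_{hj}\le2(\zeta+\zeta^2/16)(1-\zeta/2)+O(\lambda)\le2\zeta+O(\lambda)$. ∎

The three classes of scores are separated by gaps of order $\zeta^2$, which is much larger than $\lambda$. We now show that an iteration restores regularity, so that errors do not build up along the fuse.

**Lemma 2.** *If $c_0$ is small enough and (5) holds, then in every run of GCD the state is regular at the start of each iteration $t\le T$. No pair containing a bystander is selected before iteration $T$.*

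*Proof.* Suppose that the state is regular at the start of iteration $t<T$. Call the pairs in Lemma 1(b) *live pairs*.

We first determine the batch. The total load is at most $3qT$. So at most $3qT\zeta/\eta\le n/(4q)$ crowd nodes have $L_j>\eta/\zeta$. The other crowd nodes provide at least $(q-1/4)n\ge m$ live pairs with score at least $2\zeta+\zeta^2/8-\lambda-O(\eta)$.

By Lemma 1, the batch therefore consists of all $O(1)$ pairs of class (a), together with live pairs that satisfy

$$\zeta L_j=O(\eta).\tag{9}$$

Each live lure occurs in at least $m-O(1)-(q-1)n\ge n/3$ selected pairs.

The batch has three parts: $E_{t+1}$, the pairs inside $H_{t-1}$, and the selected live pairs. They involve disjoint sets of nodes, so by (1) they do not affect one another during step 3. Every selected coupling is zero before its update, so (3) applies throughout.

On the first two parts, the initial gradients are $2R_e+O(\zeta^2)$ and $-4\zeta+O(\zeta^2)$, respectively, and the curvatures are $2+O(\zeta)$. Each of the $O(1)$ updates has size $O(\zeta)$ and changes the other gradients by $O(\zeta^2)$. The new couplings are thus $-R_e+O(\zeta^2)$ and $2\zeta+O(\zeta^2)$, which gives (R1).

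Now consider the live pairs, in any order. For a live lure $h$, let $D$ be the sum of the values $\delta_{hj}=-W_{hj}$ set so far, and put

$$z=2\zeta+\zeta^2/8-\zeta D.$$

We show by induction over the updates that $z\ge0$ and $0\le\delta_{hj}\le2\zeta$, simultaneously for all live lures. These inequalities also give $D\le3$.

When $(h,j)$ is reached, the earlier updates at $h$ have changed its gradient by $-\zeta D+O(\eta)$. The earlier updates at $j$ have changed it by $O(\eta)$, because $|S_{hh'}|\le\eta$ for distinct live lures. By Lemma 1(b) and (9), the current gradient is $z+O(\eta)$.

The constants here and in (9) do not depend on $c_0$. We choose $c_0$ so that both error terms are at most $\lambda$ in absolute value. The gradient is then at least $-\lambda$, and (3) gives

$$\frac{(z-2\lambda)_+}{c_{hj}}\le\delta_{hj}\le\frac z{c_{hj}},\qquad c_{hj}=2+O(\zeta^2).$$

The upper bound shows that $\delta_{hj}\le\zeta+\zeta^2/16+\lambda$ and that the new value $z-\zeta\delta_{hj}$ is nonnegative. This closes the induction over updates.

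The lower bound shows that each update at $h$ multiplies $(z-2\lambda)_+$ by at most $1-\zeta/3$. After at least $n/3$ updates we have $0\le z\le3\lambda$, which gives (R2). Every crowd node that received new load had previous load at most $\lambda/\zeta$, by (9). This gives (R3), and (R4) is immediate. ∎

### C. Algorithmic complexity

Although $R$ is dense, it is close to the covariance of a sparse network.

**Lemma 3.** *There is a centered Gaussian distribution whose covariance $\Sigma$ satisfies $|\Sigma_{ik}-R_{ik}|\le\eta/2$ for all $i,k$. Its precision matrix $\Theta$ has $O(\lambda^{-3})$ nonzero entries per row and absolute row sums at most $3$. Each bystander pair is independent of all other nodes, with unit variances and correlation $\zeta/2$.*

The proof is in Appendix A. Combining the three lemmas gives our main result.

**Theorem 4 (Lower bound for GCD).** *For every $\kappa>0$ there are $\lambda_0,C>0$ with the following property. For every $\lambda\in(0,\lambda_0)$ and all sufficiently large $N$, there is a centered Gaussian model on $N$ nodes with degrees at most $C\lambda^{-3}$, variances in $[1/2,2]$, and a precision matrix with absolute row sums at most $3$. Let $W^*$ be its couplings.*

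*Given $M\ge C\lambda^{-2}\log N$ independent samples, with probability at least $1-1/N$ every run of Algorithm 1 satisfies the following for all $1\le t\le\lambda^5N$:*

*(i) at least $N/6$ true edges with partial correlation $\lambda^{2/5}/2$ have never been selected;*

*(ii) $F(0)-F(W^{(t)})\le t$, whereas $F(0)-F(W^*)\ge\lambda^{4/5}N/25$;*

*(iii) iteration $t$ changes the couplings by more than $3$ in total absolute value.*

*In particular, for fixed $\kappa$ and $\lambda$, coming within $\lambda^{4/5}N/50$ of $F(W^*)$, or of $\min F$, takes $\Omega(N)$ iterations and $\Omega(N^2)$ updates.*

*Proof.* Take the model of Lemma 3. Products of its coordinates have uniformly bounded subexponential norm. Bernstein's inequality and a union bound therefore give $\max_{i,k}|S_{ik}-\Sigma_{ik}|\le\eta/2$ with probability at least $1-1/N$, if $C$ is large enough. Then (5) holds.

Since $\lambda^5N\le T-1$, Lemma 2 gives (i). It also gives (iii), because each iteration spends $q\ge2$ lures, each with $D_h=2+O(\zeta)$.

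At $W=0$, all gradients are at most $3\zeta$ in absolute value. Regularity gives $\sum_{i<k}|W^{(t)}_{ik}|=O(t)$. By convexity, $F(0)-F(W^{(t)})\le O(\zeta t)\le t$.

Finally, $F(0)=\sum_i\frac12(1+\log S_{ii})=N/2+O(\eta N)$. At $W=W^*$ and $w_i=\Theta_{ii}$ we have

$$\ell_i=\frac{(\Theta S\Theta)_{ii}}{2\Theta_{ii}}-\frac12\log\Theta_{ii}=\frac12-\frac12\log\Theta_{ii}+O(\eta).$$

Every node has $\Theta_{ii}\ge1/\Sigma_{ii}\ge1-\eta$, and at least $N/3$ bystanders have $\Theta_{ii}=(1-\zeta^2/4)^{-1}$. The penalty is $O(\lambda N)$. Hence

$$F(0)-F(W^*)\ge\zeta^2N/24-O(\lambda N)\ge\zeta^2N/25.\qquad∎$$

By (iii), the stopping rule of Ref. [1], which tests the total change in the couplings, does not fire during these iterations for any tolerance up to $3$.

The theorem also holds if pairs are ranked by the absolute gradient $|G_{ik}|$, in the manner of Appendix B of Ref. [1]. Parts (a) and (c) of Lemma 1 hold for $|G_{ik}|$ by the same proof, since $y\le1+\eta$, and part (b) loses only the common shift $\lambda$. The proof also tolerates an arbitrary error of size $\eta$ in every score.

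## IV. Reconstruction with matchings

The lower bound relies on a few nodes occurring in almost every pair of the batch. A matching excludes this. Indeed, in the instance above, paired bystanders are each other's best partners at $W=0$, so a greedy matching selects all of them at once.

Call a matching with total gain $p$ *covering* if there are numbers $\gamma_i\ge0$ such that

$$g_{ik}\le\gamma_i+\gamma_k\quad\text{for all }i\ne k,\qquad\sum_i\gamma_i\le5p.\tag{10}$$

The usual greedy matching is covering: take $\gamma_i$ to be the gain of the selected pair at $i$, or zero if there is none.

> **Algorithm 2 (Matching descent).** Start from $W=0$. For $t=0,1,2,\dots$:
> 1. Multiply $W$ by $1-2/(t+2)$, then set every $w_i$ to its optimal value.
> 2. Select a covering matching for the current gains.
> 3. Optimize its couplings.

**Theorem 5.** *Let $\lambda>0$. Consider the Gaussian objective on any data with all $x_i\neq0$, or the Ising objective on any $\pm1$ data with no constant $x_i$. Put $\Lambda=2\max_iS_{ii}^2$. For any couplings $W^\circ$, let*

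$$B^2=\frac1N\sum_i\Big(\sum_k|W^\circ_{ik}|\Big)^2 .$$

*Then for all $t\ge1$, Algorithm 2 satisfies*

$$F(W^{(t)})\le F(W^\circ)+\frac{10\Lambda B^2N}{t+2}.$$

*Proof.* Let $s=2/(t+2)$ and $\widetilde W=(1-s)W^{(t)}$. Let $f$ be the smooth part of $F$, minimized over $w$. It is convex, and its gradient $G$ at $\widetilde W$ is the partial gradient at the fitted $w$.

Averaging the tangent inequalities for $W^{(t)}$ and $W^\circ$ gives

$$(1-s)f(W^{(t)})+sf(W^\circ)\ge f(\widetilde W)+s\sum_{i<k}G_{ik}W^\circ_{ik}.$$

Adding the penalties, we obtain

$$F(\widetilde W)\le(1-s)F(W^{(t)})+sF(W^\circ)+s\sum_{i<k}(|G_{ik}|-\lambda)_+|W^\circ_{ik}|.\tag{11}$$

With $w$ fixed at its fitted value, the curvature along any coupling is at most $\Lambda$. This follows from (1) and (4) in the Gaussian case, and from $(\log\cosh)''\le1$ in the Ising case. Hence $g_{ik}\ge(|G_{ik}|-\lambda)_+^2/(2\Lambda)$. By (10) and the Cauchy–Schwarz inequality, the sum in (11) is at most

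$$\sqrt{2\Lambda}\sum_i\sqrt{\gamma_i}\sum_k|W^\circ_{ik}|\le\sqrt{10\Lambda B^2Np}.$$

Each $\ell_i$ depends on $W$ only through row $i$. The gains on a matching therefore add, and step 3 lowers the objective by $p$. For $r_t=F(W^{(t)})-F(W^\circ)$ this gives

$$r_{t+1}\le(1-s)r_t+s\sqrt{10\Lambda B^2Np}-p\le(1-s)r_t+\tfrac52\Lambda B^2Ns^2.$$

At $t=0$ we have $s=1$, which proves the claim for $r_1$. The rest follows by induction, since $(t+1)/(t+2)^2\le1/(t+3)$. ∎

One may take $W^\circ$ to be the true network or the posterior maximizer, each with its own value of $B$. On the instance of Theorem 4, the true network has $B\le3$, and $\Lambda\le3$. Algorithm 2 thus needs only $O(\lambda^{-4/5})$ iterations to reach the accuracy for which GCD needs more than $\lambda^5N$.

It remains to find a covering matching by nearest-neighbor search. We assume an idealized form of the routine used in Ref. [1] and, as there, count an operation on one coordinate as unit time.

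**Search assumption.** For any set of $\nu\ge2$ nodes, one can find for each node a partner of largest gain within the set, in total time $O(\nu\log\nu)$.

**Lemma 6.** *Under the search assumption, for large $N$, a covering matching can be found in time $O(N\log^4N)$ with probability at least $1-N^{-2}$.*

*Proof.* One search finds the largest gain $g_*$. If it is zero, the empty matching is covering. Otherwise, take the thresholds $\phi=g_*/2,g_*/4,\dots$, ending with the first that is at most $g_*/N$. At each threshold, extend the current matching until no pair of unmatched nodes has gain above $\phi$.

The result has $p\ge g_*/2$. Any pair with gain $g>g_*/N$ meets a selected pair with gain at least $g/2$. So (10) holds when $\gamma_i$ is $p/N$ plus twice the gain of the selected pair at $i$, if there is one.

We perform each extension by halving the maximum degree, as in Ref. [13]. Consider the graph of pairs of unmatched nodes with gain above $\phi$, and suppose that its degrees are at most $\Delta$. Initially $\Delta$ is the least power of two that is at least $N$. Assign the unmatched nodes independently and uniformly to $4\Delta$ buckets. Search within each bucket, and select all pairs of mutual best partners whose gain exceeds $\phi$. Such a pass takes time $O(N\log N)$.

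Let $i$ have degree above $\Delta/2$, and let $k$ be a neighbor of $i$. With probability at least

$$\frac1{4\Delta}\Big(1-\frac{2\Delta}{4\Delta}\Big)=\frac1{8\Delta},$$

they share a bucket that contains no other neighbor of either node. In that event they are matched. These events are disjoint for different $k$, so $i$ is matched with probability at least $1/16$.

After $\lceil64\ln N\rceil$ passes, a given node remains unmatched with degree above $\Delta/2$ with probability at most $N^{-4}$. We then halve $\Delta$. The stage with $\Delta=1$ leaves no edges. Over all thresholds there are $O(\log^2N)$ stages and $O(\log^3N)$ passes, and a union bound finishes the proof. ∎

**Corollary 7.** *Under the search assumption and the hypotheses of Theorem 5, let $\epsilon>0$ and $\tau=1+\lfloor10\Lambda B^2/\epsilon\rfloor$. For large $N$, with probability at least $1-\tau/N^2$, Algorithm 2 reaches $F\le F(W^\circ)+\epsilon N$ in time $O(\tau N\log^4N)$.*

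*Proof.* Store $W$ with a global scale factor, so that steps 1 and 3 take $O(N)$ coordinate operations. Apply Theorem 5 and Lemma 6. ∎

## V. Conclusion

Fast exact search is not enough to make greedy network reconstruction subquadratic. Updating the $\kappa N$ best couplings can require $\Omega(N^2)$ updates on a bounded-degree Gaussian model. With an exact log-linear search, matching descent reaches the same accuracy in near-linear time, and it does so relative to every network with bounded total coupling per node.

The lower bound is asymptotic, its constants are poor, and its instance depends on $\kappa$ and $\lambda$. It does not contradict the experiments of Ref. [1] or the conditional statement of Lemma 1 there. It shows that the hypothesis of that lemma does not follow from sparsity, bounded couplings and correct specification. We have analyzed exact selection, and we do not claim that a heuristic search which misses high-scoring pairs follows the same trajectory.

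The upper bound concerns the value of the objective, not exact recovery of the edges. Its iteration count needs no assumption on the search, but its running time does. NNDescent is not known to satisfy that assumption, and it fails on generic rankings [3].

Our instance has long-range correlations, carried by couplings weaker than the penalty, and its covariance has an eigenvalue of order $N$. We leave open how the worst-case number of GCD iterations depends on this eigenvalue, and whether the lower bound extends to the Ising model.

## References

1. T. P. Peixoto, Scalable network reconstruction in subquadratic time, arXiv:2401.01404 (2024).
2. W. Dong, M. Charikar, and K. Li, Efficient k-nearest neighbor graph construction for generic similarity measures, in *Proc. WWW* (2011).
3. J. D. Baron and R. W. R. Darling, K-nearest neighbor approximation via the friend-of-a-friend principle, arXiv:1908.07645.
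4. I. S. Dhillon, P. Ravikumar, and A. Tewari, Nearest neighbor based greedy coordinate descent, in *Proc. NIPS* (2011).
5. S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, Efficient greedy coordinate descent for composite problems, arXiv:1810.06999.
6. J. Nutini, I. Laradji, and M. Schmidt, Let's make block coordinate descent converge faster, arXiv:1712.08859.
7. R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. **185** (2021).
8. J. Bento and A. Montanari, Which graphical models are difficult to learn?, arXiv:0910.5761.
9. A. Vattani, k-means requires exponentially many iterations even in the plane, arXiv:0812.0382.
10. Y.-G. Choi, S. Lee, and D. Yu, An efficient parallel block coordinate descent algorithm for large-scale precision matrix estimation using graphics processing units, arXiv:2106.09382.
11. A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, Approximation and learning by greedy algorithms, Ann. Statist. **36** (2008).
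12. M. Jaggi, Revisiting Frank–Wolfe: Projection-free sparse convex optimization, in *Proc. ICML* (2013).
13. M. Parnas and D. Ron, Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms, Theor. Comput. Sci. **381** (2007).
14. J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. **195** (2008).

## Appendix A: Generative model

*Proof of Lemma 3.* Choose an even integer $d\in[\lambda^{-3},2\lambda^{-3}]$. By Friedman's theorem [14], for every sufficiently large $n$ there is a $d$-regular graph on $n$ vertices whose adjacency matrix $A$ has norm at most $3\sqrt d$ on the orthogonal complement of the all-ones vector $\mathbf 1$.

Give the crowd variables $x_{\mathrm c}$ the precision matrix

$$Q=\frac{I-(1-\mu)A/d}{1-\zeta},\qquad\mu=\frac{1-\zeta}{\zeta n}.$$

Its eigenvalue on $\mathbf 1$ is $1/(\zeta n)$, and its other eigenvalues are $(1+O(d^{-1/2}))/(1-\zeta)$. Thus $Q$ is positive definite and, in operator norm,

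$$Q^{-1}=\zeta\mathbf 1\mathbf 1^{\top}+(1-\zeta)\big(I-\mathbf 1\mathbf 1^{\top}/n\big)+O(d^{-1/2}).$$

For large $n$, this agrees entrywise with $R$ on the crowd up to $O(d^{-1/2})$.

Call the lures and fuse nodes *special*. Assign to each special node $i$ its own set of $d$ crowd nodes. These sets can be taken disjoint, since $(q+1)Td\le2(q+1)\lambda n\le n$. Let $\bar x_i$ be the average of the variables in the set of $i$. Its covariance with any crowd variable, and with any $\bar x_k$ including itself, is $\zeta+O(d^{-1/2})$.

On the special nodes, define

$$P=I+aa^{\top}-R,\qquad\Omega=I+P+P^2.$$

Each row of $P$ has $O(1)$ nonzero entries, all of size $O(\zeta)$. So $\Omega$ is positive definite, has $O(1)$ nonzero entries per row, and has absolute row sums $1+O(\zeta)$. Moreover,

$$\Omega^{-1}=(I-P)(I-P^3)^{-1}=R-aa^{\top}+O(\zeta^3)$$

in operator norm. Take $\xi\sim\mathcal N(0,\Omega^{-1})$ independent of the crowd, and define the special variables by

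$$x_i=a_i\zeta^{-1/2}\,\bar x_i+\xi_i .$$

Add the bystander pairs, and the unpaired bystander if there is one, as independent blocks with the covariances prescribed by $R$. All entries of $\Sigma-R$ are then $O(d^{-1/2}+\zeta^3)=O(\lambda^{6/5})$. This is at most $\eta/2$ for small $\lambda$.

Write the special variables as $x_{\mathrm s}=Ux_{\mathrm c}+\xi$. The precision matrix of $(x_{\mathrm c},x_{\mathrm s})$ is

$$\begin{pmatrix}Q+U^{\top}\Omega U&-U^{\top}\Omega\\-\Omega U&\Omega\end{pmatrix}.$$

Each row of $U$ has $d$ nonzero entries, each at most $(1+O(\zeta))/d$, and each column has at most one. The displayed matrix therefore has $O(d)$ nonzero entries per row, and its absolute row sums are at most $2+O(\zeta+1/d)\le3$. The bystander blocks satisfy the same bounds. ∎
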